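# From Configuration-Space Clearance to Linear Equations: A Short Proof of Sample Complexity in Learning-Based Collision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion planners can save time by replacing exact collision detection with a learned classifier. Tubul, Tamar, Solovey and Salzman bounded the number of samples that a Support Vector Machine (SVM) needs for this task, in terms of the dimension $d$ of the configuration space and the clearance $\delta$. Their proof estimates a feature-space margin and then invokes a generalization theorem based on Rademacher complexity. We prove their bound, for the same features and algorithm and with the same constants, without either step. The SVM is determined by a few linear equations, and a union bound over the choice of these equations finishes the proof. No result from learning theory is assumed. The same argument lowers the exponent of $1/\delta$ from $9d/4$ to the optimal value $d$.

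## I. Introduction

A robot motion planner must repeatedly decide whether a configuration puts the robot in contact with an obstacle. This test, *collision detection* (CD), is expensive, so one may train a classifier on labeled configurations and query it instead. Such a *learned CD* (LCD) makes mistakes, and we would like to know how many training samples make them rare.

Tubul et al. [1] answered this question for configurations of clearance at least $\delta$. They place a Gaussian feature on each of the $N$ cells of a grid and run Hard-SVM. Their main result [1, Thm. 2] is an explicit bound on its sample complexity. To prove it, they turn clearance into a feature-space margin and substitute that margin into a generalization theorem [2, Thm. 15.4]. All the probabilistic work is inside that theorem.

A margin bound is useful when the squared ratio of data radius to margin is smaller than the number of features. Here the estimate of that ratio has order $N^{9/4}$, while there are only $N$ features. This suggests ignoring the margin and counting unknowns. The resulting proof has three short steps:

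1. A plain sum of features separates the two classes.
2. The Hard-SVM classifier comes from the least-norm solution of at most $N+1$ linear equations, each given by one sample.
3. A poor classifier built from a few samples is unlikely to fit all the others.

We review related work (Sec. II) and fix notation (Sec. III). We then state the results, compare the proof with earlier ones (Sec. IV), and close with limitations (Sec. V).

## II. Related Work

### A. Learning-Based Collision Detection

Kernel classifiers serve as proxies for exact CD in, for example, the work of Das and Yip [3]. The closest work to ours is [1], and we know of no later proof of its theorem. We take from it the model, the features and the comparison of the distances $\delta/2$ and $3\delta/2$ that underlies our first step. We prove that step from scratch, in a one-sided form.

### B. Sample Complexity

Our third step is the sample-compression argument of Littlestone and Warmuth [4] (see also [5]). Its use for halfspaces is classical; a textbook version relies on Carathéodory's theorem [2, Ch. 30]. Calafiore and Campi [6] obtained similar bounds for random convex programs through Helly's theorem. The weighting by which we estimate a binomial sum is also standard (see, e.g., [7]).

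That an SVM is determined by few support vectors goes back to Vapnik and Chervonenkis; see [8] for the history. Our second step derives this from the familiar fact that slack constraints do not affect the optimum of a convex program. The link between SVMs and least-norm interpolation is studied in [9].

Sharper general bounds are known, with longer proofs. Bousquet et al. [8] used stable compression to find the optimal dimension-based bound for SVMs. Hanneke and Kontorovich [10] recently proved a sharp margin-based bound by an entropy argument.

None of the tools above is ours. Our contribution is to show that their most elementary forms already give a complete proof of the theorem of [1], with a better bound.

## III. Algorithmic Background

### A. Classification

Let $f:\mathcal X\to\{-1,+1\}$ be a measurable labeling and $\mathcal D$ a distribution on $\mathcal X$. A *training set* $S$ consists of independent samples $x_1,\dots,x_m\sim\mathcal D$ with labels $y_j=f(x_j)$. The *error* of a classifier $h$ is
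$$\mathcal L(h):=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)].$$

### B. Support Vector Machines

Given a feature map $\phi:\mathcal X\to\mathbb R^N$, Hard-SVM solves
$$\min_{w,b}\ \|w\|\quad\text{s.t.}\quad y_j\,(w\cdot\phi(x_j)+b)\ge1\quad\text{for all } j\in[m]. \tag{1}$$
It returns $h_S(x):=\operatorname{sign}(w\cdot\phi(x)+b)$ for any minimizer $(w,b)$, with a fixed convention for $\operatorname{sign}(0)$. If (1) is feasible, a minimizer exists, because the feasible vectors $w$ form a closed polyhedron.

## IV. Theoretical Framework

### A. Definitions

The configuration space $\mathcal X=[0,1]^d$ is split into a forbidden part, where $f=+1$, and a free part, where $f=-1$. Fix $\delta\in(0,\sqrt d)$. The first two definitions follow [1].

**Definition 1 ($\delta$-interior).** The set $\mathcal X^\delta$ consists of the configurations $x$ such that $\|x-x'\|\ge\delta$ whenever $f(x')\neq f(x)$. Its forbidden and free parts are $\mathcal X^\delta_{\rm forb}$ and $\mathcal X^\delta_{\rm free}$.

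**Definition 2 (Features).** Set $n:=\sqrt d/\delta$ and $N:=n^d$. Cover $\mathcal X$ by the $N$ closed grid cells of side $1/n$, with centers $c_1,\dots,c_N$. The feature map has coordinates
$$\phi_i(x):=\exp\left(-\frac{\|x-c_i\|^2}{\sigma^2}\right),\qquad \sigma^2:=\frac{2\delta^2}{\ln(9N)}.$$

As in [1], we treat $n$ as an integer; Sec. IV-C shows that rounding is harmless. Every point of a cell is within $\delta/2$ of its center. With $q:=(9N)^{-1/8}$, the features read
$$\phi_i(x)=q^{(2\|x-c_i\|/\delta)^2}. \tag{2}$$

**Definition 3 (Interpolant).** For a nonempty set $I\subseteq[m]$, consider the equations
$$w\cdot\phi(x_j)+b=y_j\qquad(j\in I). \tag{3}$$
If they are solvable, let $g_I(x):=\operatorname{sign}(w\cdot\phi(x)+b)$ for the solution with least $\|w\|$. Otherwise let $g_I\equiv+1$.

This solution is unique, since the possible vectors $w$ form an affine subspace and $w$ determines $b$. Note that $g_I$ depends only on the samples indexed by $I$.

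Finally, the *sample complexity* $m_{\mathcal X^\delta}(\varepsilon,\xi)$ is the least $m_0$ such that $\Pr[\mathcal L(h_S)>\varepsilon]\le\xi$ for every $m\ge m_0$ and every distribution $\mathcal D$ on $\mathcal X^\delta$.

### B. Theorems

We give the idea after each statement. Complete proofs are in the appendix.

**Theorem 1 (Feature-Space Gap).** *Let $F$ be the sum of $\phi_i$ over the cells that meet $\mathcal X^\delta_{\rm forb}$. Then $F\ge q$ on $\mathcal X^\delta_{\rm forb}$ and $F\le q/9$ on $\mathcal X^\delta_{\rm free}$. In particular, (1) is feasible for every training set in $\mathcal X^\delta$.*

*Proof sketch.* A forbidden configuration receives at least $q$ from its own cell. A free one receives at most $q^9$ from each cell in the sum.

From here on, we use only the feasibility of (1) and its number of unknowns.

**Lemma 1 (Few Equations Suffice).** *If (1) is feasible, then $h_S=g_I$ for some $I\subseteq[m]$ with $1\le|I|\le N+1$.*

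*Proof sketch.* Keep the tight constraints, read them as equations, and discard the redundant ones.

**Theorem 2 (Sample Complexity).** *For all $\varepsilon,\xi\in(0,1)$,*
$$m_{\mathcal X^\delta}(\varepsilon,\xi)\le\left\lceil\frac2\varepsilon\left((N+1)\ln\frac2\varepsilon+\ln\frac1\xi\right)\right\rceil. \tag{4}$$
*In particular, the bound of [1, Thm. 2] holds:*
$$m_{\mathcal X^\delta}(\varepsilon,\xi)\le\frac1{\varepsilon^2}\left[\frac{9^{9/4}}4\left(\frac{\sqrt d}\delta\right)^{9d/4}+8\ln\frac2\xi\right]. \tag{5}$$

*Proof sketch.* For a fixed $I$, the probability that $g_I$ has error above $\varepsilon$ and still fits the other samples is at most $(1-\varepsilon)^{m-|I|}$. Sum over $I$.

For example, take $d=2$, $n=50$, $\varepsilon=0.1$ and $\xi=0.05$. Then (4) asks for about $1.5\cdot10^5$ samples, and (5) for about $1.6\cdot10^{11}$.

### C. Discussion

**What is simpler.** The geometric part of [1] gives each cell one of three labels, checks that the labels are well defined, estimates a signed sum, and normalizes it. Thm. 1 bounds a single sum of positive terms.

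The larger saving is in the probabilistic part. The theorem cited in [1] is proved in [2, Ch. 26] using symmetrization, McDiarmid's inequality, the contraction lemma, the Rademacher complexity of linear classes and a surrogate loss. We replace all of these with a basis of a linear system and one union bound.

One could also obtain a bound from Thm. 1 through VC theory, at the cost of symmetrization and Sauer's lemma. The usual compression proofs rerun an optimization with inequality constraints on a subsample, and so call on the theorems of Helly or Carathéodory. Reconstructing the classifier from equations avoids these too.

The remaining remarks are not used in the appendix.

**The margin.** The margin theorem [1, Thm. 1] follows at once from Thm. 1. Assume $\mathcal X^\delta\neq\emptyset$, and define $G$ like $F$ with the two labels exchanged. Then $F-G=\alpha\cdot\phi$ for some $\alpha\in\{-1,0,1\}^N$. Applying Thm. 1 to both sums gives $f(x)\,\alpha\cdot\phi(x)\ge8q/9$ on $\mathcal X^\delta$. Since $0<\|\alpha\|\le\sqrt N$, the unit vector $\alpha/\|\alpha\|$ has margin at least
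$$\frac{8q}{9\sqrt N}=\frac{8}{9^{9/8}\,n^{5d/8}}.$$
This also shows that (1) remains feasible when $b$ is fixed to $0$. The proofs of Lemma 1 and Thm. 2 apply to that variant, with $b=0$ in (3).

**Rounding.** If $r:=\sqrt d/\delta$ is not an integer, take $n=\lceil r\rceil$. Points are still within $\delta/2$ of their cell centers, so the proof of (4) is unchanged. The bound (5) also holds as written. If $r\ge2$, then $n\le r^2$, so $N\le r^{9d/4}$, which is all that the derivation of (5) uses. If $r<2$, then $\mathcal X$ has diameter less than $2\delta$, so $\mathcal X^\delta$ carries only one label (see Appendix A). Hard-SVM then returns $w=0$ and makes no errors.

**Tightness.** Let $\delta\le1/2$, and label the $K>(2\delta)^{-d}$ points of $(2\delta\mathbb Z)^d\cap\mathcal X$ arbitrarily. Take the forbidden space to be the union of the open $\delta$-balls around the positive points. This realizes the labels and puts all $K$ points in $\mathcal X^\delta$.

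By Ehrenfeucht et al. [11], any algorithm that learns all labelings of $K\ge2$ points under all distributions, with $\varepsilon\le1/8$ and $\xi\le1/100$, needs at least $(K-1)/(32\varepsilon)$ samples. Hence, for fixed $d$, the exponent of $1/\delta$ in (4) cannot be lowered.

## V. Conclusion and Future Work

The sample-complexity theorem of [1] follows from separability, linear algebra and a union bound, and this route gives a stronger estimate. Like the original theorem, ours concerns only configurations in the $\delta$-interior. We have not revisited the algorithm that [1] proposes for the whole space.

The lower bound above shows that the factor $\delta^{-d}$ is unavoidable for arbitrary forbidden sets. Smaller bounds will have to use more structure, such as the kinematics of the robot or the shape of the obstacles.

## Appendix

### A. Proof of Thm. 1

Let $x\in\mathcal X^\delta_{\rm forb}$. A cell containing $x$ appears in the sum $F$, and its center is within $\delta/2$ of $x$. By (2), $F(x)\ge q$.

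Now let $x\in\mathcal X^\delta_{\rm free}$, and suppose that cell $i$ contains a point $z\in\mathcal X^\delta_{\rm forb}$. The midpoint of $x$ and $z$ differs in label from one of them, so $\|x-z\|\ge2\delta$. Hence $\|x-c_i\|\ge3\delta/2$, and (2) gives $\phi_i(x)\le q^9$. Summing, $F(x)\le Nq^9=q/9$.

Thus $(9F-5q)/(4q)$, which has the form $w\cdot\phi+b$, satisfies every constraint of (1). ∎

### B. Proof of Lemma 1

Let $(w,b)$ be the minimizer that defines $h_S$. Divide it by $\min_j y_j(w\cdot\phi(x_j)+b)\ge1$. This preserves feasibility, optimality and the classifier, and makes the set $T$ of tight constraints nonempty. Then $(w,b)$ solves the equations (3) indexed by $T$.

Suppose that another solution $(w',b')$ of these equations had $\|w'\|<\|w\|$. A short step from $(w,b)$ toward $(w',b')$ would keep the tight constraints tight and the others slack. By convexity it would also decrease $\|w\|$, contradicting optimality. Hence $h_S=g_T$.

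The equations indexed by $T$ are consistent and have $N+1$ unknowns. Choose $I\subseteq T$ indexing a basis of their rows. Then $1\le|I|\le N+1$ and the solution set is unchanged, so $g_I=g_T=h_S$. ∎

### C. Proof of Thm. 2

Call a nonempty set $I\subseteq[m]$ *bad* if $\mathcal L(g_I)>\varepsilon$ and $g_I$ labels all samples outside $I$ correctly. Fix $I$ and condition on the samples in it. This determines $g_I$, while the other samples remain independent with distribution $\mathcal D$. Therefore
$$\Pr[I\text{ is bad}]\le(1-\varepsilon)^{m-|I|}.$$

Set $k:=N+1$. By Thm. 1 and Lemma 1, $h_S$ labels every sample correctly and equals some $g_I$ with $|I|\le k$. If $\mathcal L(h_S)>\varepsilon$, that set $I$ is bad. Hence
$$
\begin{aligned}
\Pr[\mathcal L(h_S)>\varepsilon]
&\overset{\text{(a)}}{\le}\sum_{s=1}^{k}\binom ms(1-\varepsilon)^{m-s}\\
&\overset{\text{(b)}}{\le}\left(\frac2\varepsilon\right)^{k}\sum_{s=0}^{m}\binom ms\left(\frac\varepsilon2\right)^{s}(1-\varepsilon)^{m-s}\\
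&\overset{\text{(c)}}{=}\left(\frac2\varepsilon\right)^{k}\left(1-\frac\varepsilon2\right)^m\ \le\ \left(\frac2\varepsilon\right)^{k}e^{-\varepsilon m/2}.
\end{aligned}
$$
Here (a) is the union bound, (b) uses $(2/\varepsilon)^{k-s}\ge1$ for $s\le k$, and (c) is the binomial theorem. The last expression is at most $\xi$ whenever $m$ is at least the right-hand side of (4). This proves (4).

Finally, $\ln(2/\varepsilon)\le1/\varepsilon$, so the right-hand side of (4) is at most $\varepsilon^{-2}\,[\,2N+3+2\ln(1/\xi)\,]$. Since $2N+3\le5N\le5(\sqrt d/\delta)^{9d/4}$ and $5<9^{9/4}/4$, the bound (5) follows. ∎
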